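\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bx}{\mathcal{Q}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\ls}{\log^{*}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Joint Source-Channel Coding of Sums with Fixed Delay:\\
An Iterated-Logarithm Gap to the Shannon Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider computing the sum of $M\ge2$ independent Gaussian sources across a Gaussian multiple-access channel with equal gains, known signal-to-noise ratio $P$ and no feedback, in $n\ge2$ channel uses per source symbol. With unlimited delay the best mean-squared error is asymptotic to $P^{-n}$. We determine how much is lost when the block length is fixed and the encoders are otherwise arbitrary. For fixed $M$, the loss is $(20(n-1)\log_{10}M+o(1))\ls P$ decibels as $P\to\infty$, where $\ls$ is the iterated logarithm. If $M$ exceeds a suitable power of $\ln P$, the best error is of order $P^{-n}(\ln P)^{n-1}$, so the repeated-quantization scheme of Kleiner and Rimoldi is optimal up to a constant factor among all codes of that block length. In both regimes the stated scaling is achieved by encoding one source symbol at a time.
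\end{abstract}

\section{Introduction}

This paper determines the price of short codes when several transmitters share a Gaussian channel and the receiver wants the sum of their sources. Transmitter $m\in\{1,\dots,M\}$ observes a block $S_m\in\R^k$. It sends $X_m=f_m(S_m)\in\R^N$, where $N=kn$ and $\E|X_m|^2\le NP$. The receiver sees
\[
Y=X_1+\dots+X_M+Z
\]
and forms an estimate $\hat S(Y)$ of the sum, with distortion $D=\frac1k\E|S_1+\dots+S_M-\hat S(Y)|^2$. All entries of the $S_m$ and of $Z$ are independent standard Gaussians, so $P$ is the signal-to-noise ratio (SNR). The integers $n\ge2$ and $k\ge1$ are fixed, and $k=1$ is the case of minimal delay. The encoders are arbitrary measurable maps. They may differ from each other and may depend on $M$ and $P$.

If the receiver is told $S_2,\dots,S_M$, a point-to-point problem remains, and Shannon's bound~\cite{CT} gives
\begin{equation}\label{eq:shannon}
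D\ge(1+P)^{-n}.
\end{equation}
The lattice codes of Nazer and Gastpar~\cite[Theorem~3]{NG08} approach $D=(P+1/M)^{-n}$ as $k\to\infty$. With unlimited delay the optimum is thus asymptotic to $P^{-n}$, whatever the number of transmitters. We therefore define the \emph{loss} at block length $k$ as
\[
\Lambda=\Lambda_k(M,P)=P^n\inf D,
\]
where the infimum is over all encoders and decoders.

For one transmitter, Kleiner and Rimoldi~\cite{KR09} obtained a loss of order $(\ln P)^{n-1}$ with minimal delay, by repeatedly quantizing the quantization error. They later proved that their encoder can do no better and asked whether another minimal-delay scheme can~\cite{KR10}. For one transmitter the logarithm is avoidable: Taherzadeh and Khandani~\cite{TK}, working mainly with a uniform source, obtain a bounded loss from unevenly spaced constellations. The evenly spaced constellations of~\cite{KR09} have another advantage, however. They remain decodable when the channel adds any number of them, whereas addition fills the gaps of an uneven constellation. Our results show that no code of fixed block length escapes this conflict.

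Let $\ls y$ be the number of times that $\ln$ must be applied to $y$ to obtain a value at most~$1$, and put
\[
\Delta=\max\{\ls P-\ls M,\,0\}.
\]
Throughout, $c$, $C$, $C_i$ and $P_0$ denote positive constants that depend \emph{only on $k$ and $n$}. The values of $c$ and $C$ may change from line to line.

\begin{theorem}\label{thm:star}
For all $M\ge2$ and $P\ge P_0$,
\[
\Delta-\ls\Delta-C\;\le\;\frac{\ln\Lambda}{2(n-1)\ln M}\;\le\;\Delta+C.
\]
In particular, for fixed $M\ge2$ and any fixed block length, the optimal distortion is
\[
P^{-n}M^{(2(n-1)+o(1))\ls P}\qquad\text{as }P\to\infty.
\]
\end{theorem}

\begin{theorem}\label{thm:many}
For all $M\ge2$ and $P\ge P_0$,
\[
c\min\{M^{1/(5k)},(\ln P)^{n-1}\}\;\le\;\Lambda\;\le\;C(\ln P)^{n-1}.
\]
In particular, if $M\ge(\ln P)^{5k(n-1)}$, the optimal distortion is within constant factors of $P^{-n}(\ln P)^{n-1}$.
\end{theorem}

Both upper bounds are achieved with minimal delay. Using the lower bound of Theorem~\ref{thm:star} when $\Delta$ is large and that of Theorem~\ref{thm:many} otherwise, we obtain a single law for all $M\ge2$ and $P\ge P_0$:
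\begin{equation}\label{eq:law}
c\;\le\;\frac{\ln(2+\Lambda)}{\min\{(1+\Delta)\ln M,\ \ln\ln P\}}\;\le\;C.
\end{equation}

The iterated logarithm arises as follows. Write the source in a mixed radix and stack several digits in each channel use. A digit needs a noise margin that is only logarithmic in its significance, so the bases can grow like a tower of exponentials, with $n-1$ digits for each exponentiation. Every digit must also leave room for the sum of $M$ digits, which costs a factor $M^2$ in distortion. The main work is to prove that \emph{every} code pays this much. Freiman's theorem supplies the digits of an arbitrary code, a lattice-point count shows that there are many of them, and the Brunn--Minkowski inequality charges for each one.

Minimal-delay mappings go back to Shannon~\cite{Shannon}. Their limitations were studied by Ziv~\cite{Ziv} and by Ingber et al.~\cite{Ingber}, and the shift map of Chen and Wornell~\cite{CW} is a close relative of the scheme in~\cite{KR09}. Expansions with guard spaces appear in~\cite{TK} and, for unknown SNR, in the work of Maddah-Ali and Mohajer~\cite{MM}. All of these papers have a single transmitter.

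Coding for sums over multiple-access channels was developed by Nazer and Gastpar~\cite{NG07,NG08} with long codes. Sending digits separately, and leaving room for their sums, are familiar devices in over-the-air computation; see Goldenbaum et al.~\cite{GBS} and the survey~\cite{SY}. Razavikia~\cite{Raz} recently obtained limits for continuous encoders. Sumset estimates were used for a converse in a Gaussian network by Etkin and Ordentlich~\cite{EO}.

Our scheme thus combines known ingredients, notably the unequal protection of~\cite{TK}. The principal contribution is the pair of lower bounds, which hold for all encoders. We know of no earlier proof that the loss for $M\ge2$ is even unbounded.

\section{Proposed Communication Scheme}

In this section $k=1$; longer blocks are sent symbol by symbol. We first assume $M<\ln P$. The remaining case is treated in Section~\ref{sec:KR}.

\subsection{Encoder}

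Let $t_0=P$ and $t_{i+1}=\ln t_i$, and let $\ell\ge1$ be the index with $t_\ell>M\ge t_{\ell+1}$. Since $\ls P=\ell+\ls t_\ell$, we have $\ell\le\Delta$. Put $p=(n-1)\ell$ and $r=p+n$. There will be $r$ digits. For $0\le i\le\ell$, \emph{group} $i$ consists of the indices $j$ with
\[
(\ell-i)(n-1)<j\le(\ell-i+1)(n-1).
\]
The bases $b_j$ and amplitudes $a_j$ are defined by
\begin{align*}
b_j&=\lceil t_i\rceil^2&&\text{for $j$ in group $i\ge1$},\\
a_1=\dots=a_n&=M,\qquad a_{j+n}=(Mb_j+\sqrt{b_j})\,a_j&&\text{for }1\le j\le p,\\
b_j&=\lfloor\sqrt P/(3a_j)\rfloor&&\text{for }p<j\le r.
\end{align*}
Let $w_j=b_1\cdots b_j$ and $w_0=1$. A transmitter with source symbol $S$ computes the expansion
\[
\lfloor w_rS\rfloor=\sum_{j=1}^rQ_jw_{j-1},\qquad Q_j\in\{0,\dots,b_j-1\}\ \text{for }j<r,\qquad Q_r=\lfloor b_rS\rfloor.
\]
In channel use $\nu$ it sends $\sum_{j\equiv\nu}a_jQ_j$, where congruences are modulo $n$.

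After superposition, the noise margin of digit $j$ is
\[
\gamma_j=a_j-\sum_{j'<j,\ j'\equiv j}M(b_{j'}-1)a_{j'}.
\]

\begin{proposition}\label{prop:enc}
For $P\ge P_0$ and $2\le M<\ln P$ the following hold.
\begin{enumerate}
\item All bases are positive, and $w_r\ge cP^{n/2}M^{-r}$.
\item For $1\le j\le r$ we have $\gamma_j\ge1$ and $w_{j-1}\le\exp(8n\gamma_j)$.
\item The power constraint is satisfied.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For $1\le i\le\ell$ we have $t_i>2$ and $t_{i-1}\ge t_i^2$. Hence $\sum_{i=1}^\ell1/t_i\le1$, and $t_it_{i+1}\cdots t_\ell\le t_i^2$ for $0\le i\le\ell$. Every base in group $i\ge0$ is at most $t_i^4$. It follows that
\begin{equation}\label{eq:weights}
w_j\le t_i^{8n}=\exp(8nt_{i+1})\qquad\text{for $j$ in group $i$}.
\end{equation}

1) The recursion for the amplitudes gives
\[
\prod_{j=p+1}^ra_j=M^n\prod_{j=1}^p(Mb_j+\sqrt{b_j})\le CM^rw_p.
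\]
The right side is $P^{o(1)}$, uniformly in $M<\ln P$. Thus $b_j\ge\sqrt P/(6a_j)\ge1$ for $j>p$, and the bound on $w_r$ follows by multiplication.

2) We have $\gamma_j=M\ge t_{\ell+1}$ for $j\le n$, and
\[
\gamma_{j+n}=\gamma_j+(\sqrt{b_j}+M-1)a_j\ge\sqrt{b_j}.
\]
Suppose that $j-1$ lies in group $i$. Then either $j\le n$ and $i=\ell$, or $j-n$ lies in group $i+1$. In both cases $\gamma_j\ge t_{i+1}$, and \eqref{eq:weights} applies. The case $j=1$ is trivial.

3) By part 2, the digits below $j$ in the same channel use contribute less than $a_j$. Each input is therefore at most $(\sqrt P/3)(|S|+2)$ in absolute value, and $\E(|S|+2)^2\le9$.
\end{IEEEproof}

\subsection{Decoder}

Let $q_j$ be the sum of the $j$th digits of all transmitters, so that $Y_\nu=\sum_{j\equiv\nu}a_jq_j+Z_\nu$. For each $\nu$, the decoder picks integers $\hat q_j$ that minimize $|Y_\nu-\sum_{j\equiv\nu}a_j\hat q_j|$ subject to $0\le\hat q_j\le M(b_j-1)$ for $j<r$. Its output is
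\[
\hat S=\frac1{w_r}\sum_{j=1}^r\hat q_jw_{j-1}.
\]

\subsection{Error Analysis}

\begin{lemma}\label{lem:ach}
For $P\ge P_0$ and $2\le M<\ln P$, the scheme satisfies $D\le CM^{2r+2}P^{-n}$.
\end{lemma}

\begin{IEEEproof}
Let $e_j=\hat q_j-q_j$ and $Z_*=\max_\nu|Z_\nu|$. The decoding rule implies $|\sum_{j\equiv\nu}a_je_j|\le2Z_*$ for each $\nu$. If $j$ is the largest index with $e_j\ne0$, then $\gamma_j|e_j|\le2Z_*$. Hence both $\gamma_j$ and $|e_j|$ are at most $2Z_*$. The less significant digits satisfy $\sum_{j'<j}|e_{j'}|w_{j'-1}\le Mw_{j-1}$, and Proposition~\ref{prop:enc} gives $w_{j-1}\le e^{16nZ_*}$. Adding the quantization error, we find in all cases that
\[
\Bigl|\hat S-\sum_mS_m\Bigr|\le\frac{M+(M+2Z_*)e^{16nZ_*}}{w_r}.
\]
The numerator has second moment at most $CM^2$. Part 1 of Proposition~\ref{prop:enc} completes the proof.
\end{IEEEproof}

Since $r\le(n-1)\Delta+n$, this proves the upper bound of Theorem~\ref{thm:star} for $M<\ln P$.

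\subsection{Achieving a Loss Independent of the Number of Transmitters}\label{sec:KR}

Here each transmitter applies the recursion of~\cite{KR09}. Starting from $E_0=S$, it lets $Q_i$ be the multiple of $1/\beta$ nearest to $E_{i-1}$ and sets $E_i=\beta(E_{i-1}-Q_i)$. Then
\[
S=\sum_{i=1}^{n-1}\beta^{1-i}Q_i+\beta^{1-n}E_{n-1}.
\]
It sends $\frac12\sqrt P\,(Q_1,\dots,Q_{n-1},E_{n-1})$, which meets the power constraint when $\beta\ge1$. We take $\beta^2=P/(64n\ln P)$.

For $i<n$ the sum of the $Q_i$ over all transmitters is a multiple of $1/\beta$, and the receiver estimates it by rounding $2Y_i/\sqrt P$. The error is zero if $|Z_i|<2\sqrt{n\ln P}$ and is always at most $4|Z_i|/\sqrt P$. Its second moment is thus at most $CP^{-n}$. The sum of the $E_{n-1}$ is estimated by $2Y_n/\sqrt P$. For every $M$ this gives
\[
D\le CP^{-n}+C\beta^{-2(n-1)}P^{-1}\le CP^{-n}(\ln P)^{n-1},
\]
which is the upper bound of Theorem~\ref{thm:many}. For $M\ge\ln P$ it implies $\Lambda\le CM^{n-1}$, which completes the upper bound of Theorem~\ref{thm:star}.

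\section{Two Constraints on Arbitrary Codes}

From now on we fix an arbitrary code with $M\ge2$, $P\ge P_0$ and finite distortion $D$. Put
\[
\delta=\sqrt D,\qquad K=2^N\delta^kP^{N/2}=2^N(P^nD)^{k/2}.
\]
By \eqref{eq:shannon}, $K\ge2$. Our task is to bound $K$ from below.

For $v\in\R^k\times\R^N$, write $u(v)$ and $x(v)$ for its two components. Let $\Ball(s)$ be the open ball of radius $s$ about the origin of this space. Define
\[
\xi_m=(S_m/\delta,\,X_m),\qquad\xi=\sum_m\xi_m,\qquad g=\hat S/\delta,
\]
and
\[
\Gamma_\lambda=\{(u,x):\E|g(x+Z)-u|^2\le\lambda^2\}.
\]
Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr[\xi\notin\Gamma_\lambda]\le k/\lambda^2.
\end{equation}

The first constraint comes from the channel. It is a two-point bound in the spirit of~\cite{Ziv}.

\begin{lemma}\label{lem:two}
If $v\in\Gamma_\lambda-\Gamma_\lambda$, then $|u(v)|\le2\lambda\exp(|x(v)|^2/8)$.
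\end{lemma}

\begin{IEEEproof}
Take $(u,x)$ and $(u',x')$ in $\Gamma_\lambda$, and let $f$ and $f'$ be the densities of $x+Z$ and $x'+Z$. By the Cauchy--Schwarz inequality,
\[
|u-u'|\int\sqrt{ff'}\le\int\bigl(|g-u|+|g-u'|\bigr)\sqrt{ff'}\le2\lambda.
\]
The integral on the left equals $\exp(-|x-x'|^2/8)$.
\end{IEEEproof}

The second constraint comes from the source. Since $S_m$ has a bounded density,
\begin{equation}\label{eq:spread}
\Pr\bigl[|u(\xi_m)-u_0|\le R\bigr]\le C(\delta R)^k\qquad\text{for all $u_0$ and all $R\ge1$}.
\end{equation}
By choosing points greedily, we see that any set of probability at least $1/2$ contains at least $c(\delta R)^{-k}$ points whose $u$-components are more than $R$ apart. We call this the \emph{separation property}. It holds for every random vector that satisfies a bound of the form \eqref{eq:spread}.

\section{Lower Bound for Many Transmitters}

We first show that, when $M$ is large, Lemma~\ref{lem:two} extends to long sums of differences of one transmitter's points. Obtaining near-invariance from a small entropy increment is an idea familiar from random walks on groups~\cite{KV}. Put
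\[
\e=\frac{2N\ln(KM)}M,\qquad j_0=\frac1{16\sqrt\e}.
\]

\begin{lemma}\label{lem:period}
There are an index $m$ and a set $A\subset\{v:|x(v)|\le2\sqrt{NP}\}$ with $\Pr[\xi_m\in A]\ge1/2$ such that the following holds. If $F_j$ denotes the $j$-fold sumset of $A-A$, then
\begin{equation}\label{eq:hard}
|u(v)|\le C_1\exp(|x(v)|^2)\qquad\text{for all $v\in F_j$ and $1\le j\le j_0$}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $W=\xi+(Z',Z)$, where $Z'\in\R^k$ is an independent standard Gaussian vector. Then $x(W)=Y$ and $\E|u(W)-g(Y)|^2=2k$. The differential entropies therefore satisfy
\begin{align*}
h(W)&\le\tfrac N2\ln\bigl(2\pi e(1+MP)\bigr)+\tfrac k2\ln(4\pi e),\\
h(W\mid\xi_2,\dots,\xi_M)&\ge h(S_1/\delta)+h(Z).
\end{align*}
Since the $\xi_m$ are independent,
\[
\sum_{m=2}^MI(\xi_m;W)\le I(\xi_2,\dots,\xi_M;W)\le\ln(KM^{N/2}).
\]
Hence $I(\xi_m;W)\le\e$ for some $m$.

Let $p_a$ be the density of $W-\xi_m+a$, and let $\bar p$ be that of $W$. Relative entropy dominates $\|\sqrt{p_a}-\sqrt{\bar p}\|_2^2$. By Markov's inequality, the set
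\[
A=\{a:\ \|\sqrt{p_a}-\sqrt{\bar p}\|_2\le2\sqrt\e,\ \ |x(a)|\le2\sqrt{NP}\}
\]
thus contains $\xi_m$ with probability at least $1/2$. The quantity $\|\sqrt{p_{a+v}}-\sqrt{p_a}\|_2$ does not depend on $a$ and is subadditive in $v$. For $v\in F_j$ with $j\le j_0$ it is at most $4j\sqrt\e\le1/4$. The total variation distance between $p_{a+v}$ and $p_a$ is then at most $1/4$ too.

For a large constant $\lambda$, the set $G=\Gamma_\lambda+\Ball(\lambda)$ contains $W$ with probability at least $3/4$. So $\int_Gp_a\ge3/4$ for some $a$, and
\[
\int_{G-v}p_a=\int_Gp_{a+v}\ge1/2.
\]
The sets $G$ and $G-v$ must intersect. Thus $v$ is within $2\lambda$ of $\Gamma_\lambda-\Gamma_\lambda$, and Lemma~\ref{lem:two} gives \eqref{eq:hard}.
\end{IEEEproof}

The sets $F_j$ are symmetric and increase with $j$. If $2j\le j_0$, two points of $F_j$ whose $x$-components lie in one unit cube are at distance at most $C$, by \eqref{eq:hard}. Therefore
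\begin{equation}\label{eq:volume}
\vol\bigl(\{v\in F_j:|x(v)|\le s\}+\Ball(1)\bigr)\le Cs^N\qquad\text{for }s\ge1,\ 2j\le j_0.
\end{equation}
Next, a pigeonhole argument of a type common in additive combinatorics shows that one of these sets is nearly closed under addition.

\begin{lemma}\label{lem:closed}
There is a constant $C_2$ such that, if $j_0\ge C_2K^4$, some integer $1\le j\le j_0/8$ has the following property. Every $w\in F_{3j}$ with $|x(w)|\le\sqrt P$ is within distance $2$ of a point of $F_{2j}$.
\end{lemma}

\begin{IEEEproof}
Let
\[
\Omega_i=\{v\in F_{4^i}:|x(v)|\le(4\sqrt N+i)\sqrt P\}+\Ball(1).
\]
Since $F_1$ contains a translate of $A$, the separation property gives $\vol\Omega_0\ge c\delta^{-k}$. By \eqref{eq:volume},
\[
\vol\Omega_i\le CK(1+i)^N\vol\Omega_0\qquad\text{whenever }2\cdot4^i\le j_0.
\]
Take $I=\lceil2\log_2K+C_3\rceil$, with $C_3$ so large that $CK(1+I)^N<2^I$. Take $C_2$ so large that $2\cdot4^I\le C_2K^4$. Then $\vol\Omega_{i+1}<2\vol\Omega_i$ for some $i<I$, and we let $j=4^i$. For $w$ as in the statement, both $\Omega_i$ and $\Omega_i+w$ lie in $\Omega_{i+1}$, so they intersect. Hence $w\in F_{2j}+\Ball(2)$.
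\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:many}]
Put $\rho^2=(\ln P)/(8k)$. It suffices to show that $K\ge c\min\{M^{1/10},\rho^{N-k}\}$. If $j_0<C_2K^4$, then
\[
M\le CK^8\ln(KM)\le CK^9M^{1/10},
\]
and we are done. Otherwise, take $j$ from Lemma~\ref{lem:closed} and consider the symmetric set
\[
E=\{x(v):v\in F_1,\ |x(v)|\le\rho\}.
\]
By John's theorem, its closed convex hull contains a centered, possibly degenerate ellipsoid and is contained in $\sqrt N$ times that ellipsoid.

\emph{Case 1: at most $k$ semiaxes exceed $5$.} Then $E$ is covered by $C\rho^k$ sets of diameter $1$. Consider the points of $A$ whose $x$-components lie in a given set of diameter $\rho$. These components lie in a translate of $E$. By \eqref{eq:hard} and \eqref{eq:spread}, the points have total probability at most $C\rho^k\delta^k$. Covering the ball of radius $2\sqrt{NP}$ by sets of diameter $\rho$, we get
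\[
\tfrac12\le C(\sqrt P/\rho)^N\rho^k\delta^k,
\]
that is, $K\ge c\rho^{N-k}$.

\emph{Case 2: at least $k+1$ semiaxes exceed $5$.} Then there is a subspace $V\subset\R^N$ of dimension $k+1$ with the following property. For each unit vector $e\in V$, some $v\in F_1$ satisfies $|x(v)|\le\rho$ and $\langle x(v),e\rangle\ge4$. By \eqref{eq:hard}, such a $v$ has $|u(v)|\le C_1P^{1/(8k)}$.

Let $\Pi$ be the orthogonal projection onto $V$ and let $T=P^{1/4}$. Given a target $y\in V$ with $|y|\le T$, we walk towards it inside $F_{2j}$, starting at $w=0$. As long as $d=|y-\Pi x(w)|$ exceeds $(\rho+2)^2$, we choose $v$ for the direction of $y-\Pi x(w)$ and replace $w$ by a point of $F_{2j}$ within $2$ of $w+v$. The new distance $d'$ satisfies
\[
d'^2\le d^2-4d+(\rho+2)^2\le(d-1)^2,
\]
so there are at most $T$ steps. Lemma~\ref{lem:closed} applies at each of them, since $(T+1)(\rho+2)\le\sqrt P$. The endpoint satisfies
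\[
|x(w)|\le\sqrt P,\qquad|u(w)|\le R:=T(C_1P^{1/(8k)}+2).
\]

Using targets that are $3(\rho+2)^2$ apart, we obtain at least $c(T/\rho^2)^{k+1}$ endpoints whose $x$-components are more than $2$ apart. By the separation property, $F_1$ contains at least $c(\delta R)^{-k}$ points whose $u$-components are more than $2R+2$ apart. The sums of one point of each kind are more than $2$ apart, lie in $F_{3j}$, and have $|x|\le C\sqrt P$. Hence \eqref{eq:volume} gives
\[
(T/\rho^2)^{k+1}(\delta R)^{-k}\le CP^{N/2}.
\]
It follows that $K\ge cP^{1/8}\rho^{-2k-2}\ge c\rho^{N-k}$.
\end{IEEEproof}

\section{The Iterated-Logarithm Lower Bound}

We use two published results on finite nonempty sets of integer vectors. The first is the Pl\"unnecke--Ruzsa inequality for different summands~\cite{Ruzsa,TVbook}:
\begin{equation}\label{eq:PR}
|A+A_i|\le\sigma|A|\ \text{ for }i=1,\dots,h\quad\Longrightarrow\quad|A_1+\dots+A_h|\le\sigma^h|A|.
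\end{equation}
The second is Freiman's theorem~\cite{GR}, combined with the passage to a $t$-proper progression~\cite{TVjohn}. The following weak bounds suffice.

\begin{theorem}[Freiman's theorem \cite{GR,TVjohn}]\label{thm:freiman}
There is an absolute constant $c_0$ with the following property. Let $B$ be a finite set of integer vectors with $0\in B$ and $|B+B|\le\sigma|B|$, where $\sigma\ge2$. Let $t\ge2$ be an integer and $d=\lceil\sigma^{c_0}\rceil$. Then there are integers $L_1,\dots,L_d\ge0$ and a homomorphism $\phi$ from $\Z^d$ to the ambient lattice such that, with
\[
\Bx(s)=\{z\in\Z^d:|z_i|\le sL_i\text{ for all }i\},
\]
the map $\phi$ is injective on $\Bx(t)$, $B\subset\phi(\Bx(1))$, and $|\Bx(1)|\le\exp((\sigma t)^{c_0})|B|$.
\end{theorem}

Sides with $L_i=0$ are allowed so that $d$ depends only on $\sigma$. The coordinates $z_i$ will play the role of digits.

\subsection{Discretizing the Code}

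Let $\lambda_0=2\sqrt k$. By \eqref{eq:markov}, for each $m$ there is a vector $v_m$ such that the event
\[
\xi_m+v_m\in\Gamma_{\lambda_0},\qquad|X_m|\le2\sqrt{NP}
\]
has probability at least $1/2$. We condition on all $M$ of these events, which keeps the $\xi_m$ independent. Let $\lfloor\cdot\rfloor$ act on each coordinate. By Lemma~\ref{lem:two}, the value of $\lfloor X_m\rfloor$ now confines $u(\xi_m)$ to a ball of radius $C$. Each such value therefore has probability at most $C\delta^k$.

Let $\lambda$ be a positive integer, to be chosen below. Let the $U_m$ be uniform on $\{0,\dots,\lambda-1\}^k$, independent of each other and of everything else. Put
\[
\eta_m=\lfloor\xi_m\rfloor+(U_m,0),\qquad\eta=\sum_m\eta_m.
\]
Each $\eta_m$ satisfies \eqref{eq:spread}, with a larger constant, and each of its values has probability at most
\[
\omega=C_4\delta^k\lambda^{-k}.
\]

Let $\Gamma$ be the set of integer points $(u,x)$ with $|x|\le3M\sqrt{NP}$ for which some $(u',x')\in\Gamma_\lambda$ has $\|u-u'\|_\infty\le M\lambda$ and $\|x-x'\|_\infty\le M$. Then
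\begin{equation}\label{eq:fail}
\Pr[\eta\notin\Gamma]\le\tau:=2^Mk/\lambda^2.
\end{equation}
By Lemma~\ref{lem:two}, every $v\in\Gamma-\Gamma$ satisfies
\begin{equation}\label{eq:diff}
|x(v)|\le6M\sqrt{NP},\qquad|u(v)|\le CM\lambda\exp\bigl(|x(v)|^2+NM^2\bigr).
\end{equation}

The relevant points $x'$ lie in at most $(CM\sqrt P)^N$ unit cubes. Within each cube, $u'$ ranges over a set of diameter at most $C\lambda$. Each cube thus accounts for at most $(CM\lambda)^k(CM)^N$ points of $\Gamma$. Since $M\ge2$, we conclude that
\begin{equation}\label{eq:kappa}
\omega|\Gamma|\le\kappa:=M^{C_5}K.
\end{equation}
The purpose of the $U_m$ is that $\kappa$ does not depend on $\lambda$. We can therefore make $\tau$ small compared with any function of $\kappa$ and $M$.

We now fix the parameters, in the following order:
\begin{align*}
\kappa_1&=4\kappa^{M+1},\qquad\sigma=\kappa_1^{6M},\qquad d=\lceil\sigma^{c_0}\rceil,\qquad1/\alpha=\kappa_1\exp((\sigma M)^{c_0}),\\
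J_0&=(2Md)^{\lceil M\log_2(2\cdot4^d/\alpha)\rceil},\qquad J_1=\lceil2^d/\alpha\rceil,\qquad J=\max\{J_0,2dJ_1\},\\
\lambda&=k\,2^M(4J)^{dM}.
\end{align*}
These choices give $2^M\tau\le(4J)^{-2dM}$, and in particular $(2M+1)\tau\le1/2$. Call a quantity \emph{moderate} if it is at most $\exp(\exp((KM)^C))$. All the quantities just listed are moderate.

\subsection{Finding the Digits}

Let $B_m$ be the set of values $b$ of $\eta_m$ for which $\Pr[b+\eta-\eta_m\notin\Gamma]\le2\tau$. By \eqref{eq:fail}, $\Pr[\eta_m\in B_m]\ge1/2$, so $|B_m|\ge1/(2\omega)$. Any two points of $B_m$ are moved into $\Gamma$ by a common value of $\eta-\eta_m$, so
\begin{equation}\label{eq:BB}
B_m-B_m\subset\Gamma-\Gamma.
\end{equation}
The next lemma is a counting argument of Balog--Szemer\'edi--Gowers type (see~\cite{TVbook}).

\begin{lemma}\label{lem:doubling}
The set $B=B_1+\dots+B_M$ satisfies $|B|\le\kappa_1/(2\omega)$ and $|B+B|\le\sigma|B|$.
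\end{lemma}

\begin{IEEEproof}
For each $b\in B$ fix a representation $b=\sum_mb_m$ with $b_m\in B_m$. Consider the random tuple
\[
(y_0,y_1,\dots,y_M)=(\eta,\ b_1+\eta-\eta_1,\ \dots,\ b_M+\eta-\eta_M).
\]
It lies in $\Gamma^{M+1}$ with probability at least $1/2$. For fixed $b$ it determines $\eta_1,\dots,\eta_M$, so it takes at least $\omega^{-M}/2$ values in $\Gamma^{M+1}$. Different points $b$ give disjoint sets of tuples, because $b=y_1+\dots+y_M-(M-1)y_0$. Therefore
\[
|B|\le2\omega^M|\Gamma|^{M+1}\le\kappa_1/(2\omega).
\]

In particular, $|B_m+B_{m'}|\le|B|\le\kappa_1|B_m|$ for $m\ne m'$. Applying \eqref{eq:PR} with $A=B_2$ gives $|B_1+B_1|\le\kappa_1^2|B_2|\le\kappa_1^3|B_1|$. Applying it again with $A=B_1$ and $2M$ summands gives $|B+B|\le\kappa_1^{6M}|B_1|\le\sigma|B|$.
\end{IEEEproof}

Translate each $\eta_m$ so that $0\in B_m$, and translate $\Gamma$ accordingly. This preserves \eqref{eq:fail}--\eqref{eq:BB} and gives $B_m\subset B$. Apply Theorem~\ref{thm:freiman} to $B$ with $t=M$. Then
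\begin{equation}\label{eq:box}
\frac1{2\omega}\le|B_m|\le|\Bx(1)|\le\frac1{2\alpha\omega}.
\end{equation}
Call coordinate $i$ \emph{long} if $L_i\ge J$, and from now on let $r$ be the number of long coordinates.

\subsection{The Cost of a Digit}

The sum of $M$ copies of an $r$-dimensional box has $M^r$ times its volume. We need the same factor for arbitrary distributions that are well spread in the box, even when a small fraction of the sums is discarded.

\begin{lemma}\label{lem:BM}
With the parameters above, let $\zeta_1,\dots,\zeta_M$ be independent random points of $\Bx(1)$. Suppose that each value of each $\zeta_m$ has probability at most $\omega'$, where $\omega'\le1/(\alpha|\Bx(1)|)$. If a finite set $\Gamma^*\subset\Z^d$ satisfies $\Pr[\sum_m\zeta_m\notin\Gamma^*]\le(4J)^{-2dM}$, then
\[
|\Gamma^*|\ge\frac{M^r}{8e\omega'}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:BM}. To apply the lemma, condition each $\eta_m$ on lying in $B_m$ and let $\zeta_m$ be its preimage in $\Bx(1)$. Take $\omega'=2\omega$ and $\Gamma^*=\phi^{-1}(\Gamma)\cap\Bx(M)$. The hypotheses hold by \eqref{eq:box} and because the failure probability is at most $2^M\tau$. Since $\phi$ is injective on $\Bx(M)$, we have $|\Gamma^*|\le|\Gamma|$. With \eqref{eq:kappa} this gives
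\begin{equation}\label{eq:cost}
M^r\le16e\,M^{C_5}K.
\end{equation}

\subsection{The Number of Digits}

Identify $\Z^r$ with the vectors supported on the long coordinates. Write $u(z)$ and $x(z)$ for the components of $\phi(z)$, extend these maps linearly to $\R^r$, and define the norm
\[
\|z\|=J\max_{i\text{ long}}|z_i|/L_i.
\]

\begin{lemma}\label{lem:abc}
There is a moderate $H\ge\max\{r,2\}$ such that the following hold.
\begin{enumerate}
\item If $z\in\Z^r$ and $\|z\|\le2r$, then $|u(z)|\le\exp(H(1+|x(z)|^2))$.
\item For $R\ge1$, at most $HR^k$ points $z\in\Z^r$ satisfy $\|z\|\le2$ and $|u(z)|\le R$.
\item For $1\le\rho\le\sqrt P$, at least $\rho^N/H$ points $z\in\Z^r$ satisfy $\|z\|\le1$ and $|x(z)|\le\rho$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $B^*$ be the preimage of $B_1$ in $\Bx(1)$. By \eqref{eq:box}, $|B^*|\ge\alpha|\Bx(1)|$. Also $|\Bx(2)|\le2^d|\Bx(1)|$.

1) Since $J\ge2rJ_1$, the sets $B^*+jz$ with $0\le j\le J_1$ all lie in $\Bx(2)$. By the choice of $J_1$, two of them intersect. By \eqref{eq:BB}, $j\phi(z)\in\Gamma-\Gamma$ for some $1\le j\le J_1$. The claim now follows from \eqref{eq:diff}, which also gives $|x(z)|\le6M\sqrt{NP}$.

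2) By the separation property, $B^*$ contains at least $c(\delta R)^{-k}$ points whose images have $u$-components more than $2R$ apart. The translates by these points of the set being counted are disjoint subsets of $\Bx(2)$. Its size is therefore at most
\[
C(\delta R)^k\,\frac{2^d}{2\alpha\omega}\le\frac{C2^d\lambda^k}{\alpha}R^k.
\]

3) The number of $z\in\Z^r$ with $\|z\|\le1/2$ is at least
\[
(6J)^{-d}|\Bx(1)|\ge c(6J)^{-d}P^{N/2}/K.
\]
By the proof of part 1, their $x$-components can be covered by $(CM\sqrt P/\rho)^N$ sets of diameter $\rho$. Take the points belonging to the most populated of these sets, and subtract one of them from all of them.
\end{IEEEproof}

These three properties force many digits. By part 3, the points near the origin fill $N$ dimensions of the channel space. By parts 1 and 2, the digits already visible at radius $\rho$ can fill only $k$ dimensions at a radius exponentially larger than $\rho$. So $N-k$ new digits must appear at each exponentiation. Appendix~\ref{app:rank} turns this into a proof of the following lemma.

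\begin{lemma}\label{lem:rank}
The properties in Lemma~\ref{lem:abc} imply $r\ge(N-k)(\ls P-\ls H-C)$.
\end{lemma}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:star}]
Since $H$ is moderate, $\ls H\le\ls(KM)+C$. Lemma~\ref{lem:rank} and \eqref{eq:cost} give
\begin{equation}\label{eq:final}
\frac{\ln K}{(N-k)\ln M}\ge\ls P-\ls(KM)-C.
\end{equation}
Suppose that the left side is less than $\Delta$. Then $\Delta\ge1$ and $KM\le M^{N\Delta}$, so
\[
\ls(KM)\le\max\{\ls M,\ls\Delta\}+C.
\]
In every case, therefore, the left side of \eqref{eq:final} is at least $\Delta-\ls\Delta-C$. The theorem follows because $\ln(P^nD)=\frac2k\ln K-2n\ln2$ and $N-k=k(n-1)$.
\end{IEEEproof}

\begin{remark}
The last step also shows that the term $\ls\Delta$ can be dropped when $M\ge\Delta$. In that range the loss is determined up to a factor $M^C$.
\end{remark}

\begin{remark}
The lower bounds use the source distribution only through \eqref{eq:spread} and a lower bound on $h(S_1)$. The schemes use only $\E S^2\le1$. Both theorems thus hold for independent, identically distributed source symbols with zero mean, unit variance and a bounded density. The constants then depend on the density bound as well.
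\end{remark}

\section{Conclusions}

With two or more transmitters and $n\ge2$, no family of codes of fixed block length computes the sum within a bounded number of decibels of the Shannon bound. For fixed $M$ the gap grows extremely slowly, like $\ls P$, and we have found its leading coefficient. That coefficient is the same for every fixed block length. For many transmitters the gap is much larger: the factor $(\ln P)^{n-1}$ of Kleiner and Rimoldi, avoidable on a point-to-point link, becomes a limit on all codes.

The constants in our lower bounds depend on $k$. We have not determined how fast the block length must grow with $P$ and $M$ for the loss to remain bounded.

\appendices

\section{Proof of Lemma~\ref{lem:BM}}\label{app:BM}

Each value of $\sum_m\zeta_m$ has probability at most $\omega'$, which settles the case $r=0$. Assume $r\ge1$, and define the additive map $\pi(z)=(z_i/L_i)_{i\text{ long}}\in\R^r$.

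\emph{Heavy cubes.} Partition $[-1,1]^r$ into $G=(2J)^r$ cubes of side $1/J$. For a long coordinate, an interval of length $L_i/J$ contains at most $2L_i/J$ integers. Hence $\pi(\zeta_m)$ falls in a given cube with probability at most $J^{-r}/\alpha$. Call a cube \emph{heavy} for $m$ if this probability is at least $1/(2G)$. The heavy cubes have total probability at least $1/2$, so the union $E_m$ of their closures has volume at least $\alpha/2$.

\emph{Choice of scale.} Put $E_m(s)=E_m+[-s,s]^r$, $\theta=1/(2Mr)$ and $I=\lceil M\log_2(2\cdot4^r/\alpha)\rceil$. The product $\prod_m\vol E_m(\theta^i)$ lies between $(\alpha/2)^M$ and $4^{rM}$, and each factor is nonincreasing in $i\ge0$. For some $0\le i<I$, the product thus drops by a factor of at most $2$ from $i$ to $i+1$. With $s=\theta^i$ we obtain
\begin{equation}\label{eq:scale}
\vol E_m(\theta s)\ge\tfrac12\vol E_m(s)\qquad\text{for all }m.
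\end{equation}
Since $J\ge J_0\ge\theta^{-I}$, we have $\theta s\ge1/J$. Renumber so that $\vol E_1(s)$ is the smallest of the $\vol E_m(s)$.

\emph{Removing the exceptional sums.} For every $m\ge2$ and every cube that is heavy for $m$, independently draw a point from the law of $\zeta_m$ conditioned on that cube. Let $T_m$ be the set of points drawn for $m$. For a fixed choice of $M-1$ heavy cubes, conditioning increases the failure probability by a factor of at most $(2G)^{M-1}$. There are at most $G^{M-1}$ choices, so
\[
\Pr[\zeta_1+T_2+\dots+T_M\not\subset\Gamma^*]\le(2G^2)^{M-1}(4J)^{-2dM}\le1/4.
\]
Fix sets $T_2,\dots,T_M$ for which this bound holds with only $\zeta_1$ random. Let $T_1$ consist of the $z\in\Bx(1)$ with $\pi(z)\in E_1$ and $z+T_2+\dots+T_M\subset\Gamma^*$. Then $\Pr[\zeta_1\in T_1]\ge1/4$, so $|T_1|\ge1/(4\omega')$.

\emph{Comparing local counts.} For $y\in\R^r$ define
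\begin{align*}
\psi(y)&=|\{z\in T_1:\|\pi(z)-y\|_\infty\le s\}|,\\
\Psi(y)&=|\{z\in\Gamma^*:\|\pi(z)-y\|_\infty\le(1+1/r)s\}|.
\end{align*}
For $m\ge2$ and $y_m\in E_m(\theta s)$ there is $z_m\in T_m$ with $\|\pi(z_m)-y_m\|_\infty\le2\theta s$. Translation by $z_2+\dots+z_M$ maps $T_1$ injectively into $\Gamma^*$, and $2M\theta s=s/r$. Hence $\Psi(y+y_2+\dots+y_M)\ge\psi(y)$. For every integer $j\ge1$ it follows that
\[
\{\Psi\ge j\}\supset\{\psi\ge j\}+E_2(\theta s)+\dots+E_M(\theta s).
\]
Now $\{\psi\ge j\}\subset E_1(s)$. By \eqref{eq:scale} and the renumbering, each of the $M$ compact sets on the right has volume at least $\frac12\vol\{\psi\ge j\}$. The Brunn--Minkowski inequality gives
\[
\vol\{\Psi\ge j\}\ge\tfrac12M^r\vol\{\psi\ge j\}.
\]
Summing over $j$ yields
\[
(1+1/r)^r(2s)^r|\Gamma^*|\ge\tfrac12M^r(2s)^r|T_1|,
\]
which proves the lemma.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

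If $r=0$, part 3 of Lemma~\ref{lem:abc} gives $P\le H$ and there is nothing to prove. Assume $r\ge1$. For $\rho\ge1$ define the norm
\[
\|z\|_\rho=\max\{\|z\|,\ |x(z)|/\rho\},
\]
and let $V_\rho$ be the real span of the integer points in its closed unit ball. These subspaces of $\R^r$ increase with $\rho$. We claim that for a sufficiently large constant $C_6\ge4$,
\begin{equation}\label{eq:jump}
\rho\ge C_6H^3\ \text{ and }\ \rho'=\exp(\rho^3)\le\sqrt P\quad\Longrightarrow\quad q:=\dim V_{\rho'}-\dim V_\rho\ge N-k.
\end{equation}

Put $R=\exp(5H^3\rho^2)$. By part 1 of Lemma~\ref{lem:abc}, and since $r\le H$,
\begin{equation}\label{eq:R}
|u(z)|\le R\qquad\text{for all $z\in\Z^r$ with }\|z\|_\rho\le2r.
\end{equation}
The space $V_\rho$ has a basis of integer points with $\|z\|_\rho\le1$. By rounding coefficients, every point of $V_\rho$ is within $r/2$, in this norm, of an integer point of $V_\rho$. Let $\mu$ be the operator norm of $u$ on $(V_\rho,\|\cdot\|_\rho)$. Rounding a maximizing vector of norm $r$ and using \eqref{eq:R} gives $\mu r\le R+\mu r/2$. Thus $\mu\le2R/r$.

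Let $E$ be the set of integer points with $\|z\|_{\rho'}\le1$. It lies in $V_{\rho'}$, its points satisfy $\|z\|_\rho\le\rho'$, and part 3 gives $|E|\ge\rho'^N/H$. Equip the $q$-dimensional space $V_{\rho'}/V_\rho$ with the quotient of $\|\cdot\|_\rho$. Its ball of radius $\rho'$ is covered by at most $(5\rho')^q$ balls of radius $1/2$. Some subset $E'\subset E$ with $|E'|\ge|E|/(5\rho')^q$ therefore projects into one of these balls.

Take $z,z'\in E'$. In the norm $\|\cdot\|_\rho$, the difference $z-z'$ is within $1$ of $V_\rho$. It is hence within $1+r/2\le2r$ of an integer point $v\in V_\rho$, and $\|v\|_\rho\le2\rho'+2r$. By \eqref{eq:R} and the bound on $\mu$,
\[
|u(z-z')|\le|u(z-z'-v)|+|u(v)|\le R+\frac{2R}r(2\rho'+2r)\le9R\rho'.
\]
Since $\|z-z'\|\le2$, part 2 gives $|E'|\le H(9R\rho')^k$. Altogether,
\[
\rho'^N\le H^2(5\rho')^q(9R\rho')^k.
\]
If $q\le N-k-1$, this implies $\rho'\le9^NH^2R^k$, that is,
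\[
\rho^3\le N\ln9+2\ln H+5kH^3\rho^2.
\]
This is false when $C_6$ is large enough, which proves \eqref{eq:jump}.

Finally, let $\rho_0=C_6H^3$ and $\rho_{i+1}=\exp(\rho_i^3)$. Then $\rho_{i+1}^4\le\exp(\rho_i^4)$, so $\ls(\rho_i^4)\le i+\ls H+C$. Hence $\rho_i\le\sqrt P$ whenever $i<\ls P-\ls H-C$. By \eqref{eq:jump}, each step in this range raises the dimension by at least $N-k$. The dimension never exceeds $r$, and the lemma follows.\hfill\IEEEQED

\end{document}
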